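# Runaway of sampled sliding-mode estimators for multiple heterogeneous manipulators on digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the leaderless sliding-mode estimator used in controller-estimator algorithms for multiple heterogeneous manipulators, when all nodes use the same gain and update synchronously with a constant sampling period. The estimates can stay close to one another while moving to infinity at constant speed. For every strongly connected weighted digraph, we find the exact distribution of this drift in the limit of fast sampling, for initial states with a probability density. All trajectories are bounded if and only if the digraph is detail balanced. Otherwise, for every sampling period, a set of initial states of positive measure drifts at one third of the estimator's maximal speed or more. Almost every trajectory drifts if and only if the digraph has no directed cycle of even length. We also determine the smallest boundary layer that prevents drift on all strongly connected digraphs.

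## 1. Introduction

Controller-estimator algorithms divide the coordination of networked manipulators into two parts. A distributed estimator produces a common reference, and a local controller makes each end-effector follow it. Ge et al. [1] developed such distributed controller-estimator algorithms (DCEA) for multiple heterogeneous manipulators (MHMs), using sliding-mode estimators of the type introduced in [2]. Their Corollary 2 states a leaderless version for every digraph with a spanning tree, and they emphasize that balance and detail balance are not needed.

The analysis in [1] is in continuous time. The simulation uses a sampling period of 10 ms, on a graph with a leader and no directed cycle. This leaves a natural question: *what is lost by dropping detail balance when the leaderless estimator is sampled?*

Signum consensus in continuous time was studied in [3–5]. Its Filippov solutions may slide along the consensus line, even on an undirected triangle [4]. However, this does not tell which motion a sampled implementation produces. Self-triggered updates give practical consensus on undirected graphs [6], and periodic orbits of discretized single-input sliding-mode systems were described in [7].

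The closest results come from parallel chip-firing [8], of which the sampled estimator is a real-valued version. Levine [9] related the firing rate on complete graphs to a rotation number and found a window of chip counts with period two. The same window on all undirected graphs was conjectured in [10] and recently established in [11]. For digraphs, periods and firing sequences were studied in [12, 13].

The contributions of this paper, for strongly connected weighted digraphs, are the following.

1. Where the Filippov analysis [4] allows a range of drifts, we obtain the exact distribution of the drift selected by sampling. It is a finite sum over spanning subgraphs with one cycle (Theorem 1).
2. Where [11] proves period two on undirected graphs, we show that detail balance is the exact limit of this behavior. Any violation permits a drift of at least one third of the maximal speed. We bound its probability from both sides and characterize almost sure drift by the absence of even cycles (Theorem 2).
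3. We characterize the bounded, odd, nondecreasing replacements of the signum function that prevent drift on all such digraphs (Theorem 3).

Section 2 gives the model. Section 3 contains the results and proofs. Section 4 works out examples, and Section 5 concludes.

*Notation:* $\mathbf 1$ is the vector of ones, $\|\cdot\|$ is the maximum norm, and $\operatorname{osc}z=\max_i z_i-\min_i z_i$. Scalar functions and inequalities act on vectors componentwise. We put $\operatorname{sgn}0=0$ and $s_+=\max(s,0)$.

## 2. Preliminaries

### 2.1. Kinematics and Estimators

Manipulator $i\in\mathcal V=\{1,\dots,n\}$ has joint position $q_i$ and task-space position $x_i\in\mathbb R^m$, with $\dot x_i=J_i(q_i)\dot q_i$. It stores position, velocity and acceleration estimates $\hat x_i,\hat v_i,\hat a_i$. The torque in [1] is designed to drive
$$
\hat s_i=\dot q_i-J_i^\sharp\big(\hat v_i-\alpha_i(x_i-\hat x_i)\big)-(I-J_i^\sharp J_i)\varphi_i \tag{1}
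$$
to zero. Here $J_i^\sharp$ is the inverse or pseudoinverse of $J_i$, $\alpha_i>0$, and $\varphi_i$ encodes a subtask.

Without a leader, the $3m$ coordinates of the estimates evolve independently. If $\xi\in\mathbb R^n$ collects one coordinate over all nodes, then $\dot\xi=-\beta\operatorname{sgn}(\mathcal L\xi)$. The matrix $\mathcal L$ is the graph Laplacian, and $\beta$ equals $\beta_1$, $\beta_2$ or $\beta_3$ for position, velocity or acceleration. Holding the right-hand side over sampling intervals of length $h>0$ gives
$$
\xi(k+1)=\xi(k)-h\beta\operatorname{sgn}(\mathcal L\xi(k)). \tag{2}
$$

### 2.2. Graph Theory

In the digraph $\mathcal G$, the weight $\varepsilon_{ij}\ge0$ is positive when node $i$ receives information from node $j$, and $\varepsilon_{ii}=0$. Let $d_i=\sum_j\varepsilon_{ij}$ and $p_{ij}=\varepsilon_{ij}/d_i$. If $d_i=0$, put $p_{ii}=1$ and $p_{ij}=0$ for $j\ne i$. Write
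$$
P=[p_{ij}],\qquad \Delta=I-P .
$$
Then $\operatorname{sgn}(\mathcal L\xi)=\operatorname{sgn}(\Delta\xi)$.

If $\mathcal G$ contains a spanning tree, then $\ker\Delta=\mathbb R\mathbf 1$ and there is a unique probability vector $\pi$ with $\pi^T\Delta=0$. The range of $\Delta$ is $H=\{y:\pi^Ty=0\}$. The set $\Delta\mathbb Z^n$ is a lattice in $H$, with the first $n-1$ columns of $\Delta$ as a basis. We fix a constant $K$, depending only on $P$, such that
$$
\operatorname{osc}z\le K\|\Delta z\|\qquad(z\in\mathbb R^n). \tag{3}
$$

Most results are stated under the following assumption. Corollary 1 treats spanning trees.

**(A1)** $\mathcal G$ is strongly connected and $n\ge2$.

Under A1, all $\pi_i$ are positive. Let $\tau_i$ be the principal minor of $\Delta$ that omits index $i$, and let $Z=\sum_i\tau_i$. Then $\operatorname{adj}\Delta=\mathbf 1\tau^T$ and $\pi_i=\tau_i/Z$.

The digraph is *detail balanced* if there are $\omega_i>0$ with $\omega_i\varepsilon_{ij}=\omega_j\varepsilon_{ji}$ for all $i,j$. Under A1, this is equivalent to the vanishing of
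$$
\Gamma=\max_{i,j}|\pi_ip_{ij}-\pi_jp_{ji}| .
$$
A *cycle* always means a simple directed cycle. A two-way link is a cycle of length two.

### 2.3. Problem Statement

A trajectory of (2) has *drift* $\rho$ if $\xi(k)-\beta\rho\,kh\,\mathbf 1$ is bounded. Its mean velocity is then $\beta\rho$. We say that it *runs away* if $\rho\ne0$.

The problem is to determine which digraphs permit runaway, at which speeds, and with what probability as $h\to0$.

## 3. Runaway of the Sampled Estimators

### 3.1. Boundedness Analysis

Put $z(k)=\xi(k)/(2h\beta)$, $y(k)=\Delta z(k)$ and $s(k)=\operatorname{sgn}y(k)$. Then (2) becomes
$$
z(k+1)=z(k)-\tfrac12s(k),\qquad y(k+1)=y(k)-\tfrac12s(k)+\tfrac12Ps(k). \tag{4}
$$
We write $z=z(0)$ and $y=y(0)$. The first lemma shows that the disagreement always becomes small, so it gives no warning of runaway.

**Lemma 1.** *Suppose that $\mathcal G$ contains a spanning tree. For every initial state, $y(k)$ is eventually periodic, the drift $\rho=\rho(z)$ exists, $|\rho|<1$, and $\operatorname{osc}\xi(k)\le2Kh\beta$ for all large $k$.*

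**Proof.** By (4), $y_i$ changes by at most $1$ in a step. It cannot increase when positive or decrease when negative. Hence
$$
|y_i(k+1)|\le\max(|y_i(k)|,1). \tag{5}
$$
The bounded sequence $y(k)$ lies in the discrete set $y+\frac12\Delta\mathbb Z^n$, so it is eventually periodic. Over one period, $z(k)$ changes by a multiple of $\mathbf 1$. Thus the drift exists, and $-\rho$ is the mean of each $s_i(k)$ over a period. If $|\rho|=1$, all $y_i(k)$ would have the same nonzero sign, contradicting $\pi^Ty(k)=0$.

Suppose that $|y_i(k)|>1$ at some time on the periodic orbit. By (5), this holds on the whole orbit. Then $y_i$ cannot change sign, so $|\rho|=1$. Therefore $\|y(k)\|\le1$ eventually, and (3) gives the last assertion. ∎

For the rest of Sections 3.1 and 3.2, assume A1. Call $z$, or $y=\Delta z$, *regular* if
$$
y_i+\sum_jp_{ij}\nu_j\ne0\qquad\text{for all }i\in\mathcal V,\ \nu\in\mathbb Z^n .
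$$
The other states lie in countably many hyperplanes.

For a regular state, no zero sign occurs in (4). Indeed, induction gives $z(k)=z+\frac k2\mathbf 1-u(k)$, where $u_i(k)$ counts the downward steps of node $i$ and
$$
u(0)=0,\qquad u(k+1)=\Phi(u(k)),\qquad
\Phi_i(u)=\begin{cases}u_i+1,&y_i+\sum_jp_{ij}(u_j-u_i)>0,\\ u_i,&\text{otherwise.}\end{cases}
$$
In particular, $\rho=1-2\lim_k u_i(k)/k$.

The map $\Phi$ commutes with addition of $\mathbf 1$ and preserves order on $\mathbb Z^n$. To see the latter, let $u\le u'$. If $u_i<u_i'$, then $\Phi_i(u)\le u'_i\le\Phi_i(u')$. If $u_i=u'_i$, the expression tested at $u'$ is at least as large as that tested at $u$. Such comparisons are standard in chip-firing; see [9, Lemma 20].

For $\theta\in\mathbb R^n$ and $a\in\mathbb R$, define
$$
S_i^-(\theta,a)=y_i+\sum_jp_{ij}\lceil\theta_j-\theta_i-a\rceil,\qquad
S_i^+(\theta,a)=y_i+\sum_jp_{ij}\big(\lfloor\theta_j-\theta_i-a\rfloor+1\big).
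$$

**Lemma 2.** *Let $z$ be regular and $0\le a\le1$.*

1. *If $S^-(\theta,a)<0$, then $u_i(k)\le ak+\theta_i-\min_j\theta_j+1$ for all $i,k$. Hence $\rho\ge1-2a$.*
2. *If $S^+(\theta,a)>0$, then $u_i(k)\ge ak+\theta_i-\max_j\theta_j-1$ for all $i,k$. Hence $\rho\le1-2a$.*

**Proof.** Let $\bar u_i(k)=\lfloor ak+\theta_i\rfloor$. Its increments are $0$ or $1$.

If $\bar u_i(k+1)=\bar u_i(k)$, then $a(k+1)+\theta_i<\bar u_i(k)+1$. Consequently
$$
\bar u_j(k)-\bar u_i(k)\le\lceil\theta_j-\theta_i-a\rceil\qquad\text{for all }j.
$$
Under the first hypothesis, this gives $\Phi_i(\bar u(k))=\bar u_i(k)$. Thus $\Phi(\bar u(k))\le\bar u(k+1)$ in all coordinates. By induction, $u_i(k)\le\bar u_i(k)-\min_j\bar u_j(0)$, which proves part 1.

If $\bar u_i(k+1)=\bar u_i(k)+1$, then $a(k+1)+\theta_i\ge\bar u_i(k)+1$. Consequently
$$
\bar u_j(k)-\bar u_i(k)\ge\lfloor\theta_j-\theta_i-a\rfloor+1\qquad\text{for all }j.
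$$
Under the second hypothesis, this gives $\Phi(\bar u(k))\ge\bar u(k+1)$. Hence $u_i(k)\ge\bar u_i(k)-\max_j\bar u_j(0)$, which proves part 2. ∎

### 3.2. Drift Analysis

We now divide the regular states into boxes on which the drift is constant.

A *unicycle* is a map $g:\mathcal V\to\mathcal V$ that has exactly one cycle and satisfies $p_{ig(i)}>0$ for all $i$. Denote its cycle by $C_g$, the length of that cycle by $\ell_g$, and its weight by $w(g)=\prod_ip_{ig(i)}$. Fix a node $r\in C_g$, and let $\delta_i\le n-1$ be the least number of iterations of $g$ that takes $i$ to $r$.

To break ties, fix a number $\eta_{ij}$ for each pair with $p_{ij}>0$. Choose these numbers so that $|\eta_{ij}|<1/(4n^2)$ and so that, together with $1$, they are linearly independent over $\mathbb Q$.

For a unicycle $g$ and an integer $\kappa$, define
$$
\lambda=\frac1{\ell_g}\Big(\kappa+\sum_{i\in C_g}\eta_{ig(i)}\Big),\qquad
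\theta_r=0,\qquad \theta_i=\theta_{g(i)}+\eta_{ig(i)}-\lambda\quad(i\ne r), \tag{6}
$$
and let
$$
N_{ij}=\lceil\theta_j+\eta_{ij}-\theta_i-\lambda\rceil .
$$
For $j=g(i)$, the argument of this ceiling is an integer: it is $0$ if $i\ne r$ and $-\kappa$ if $i=r$. Finally, put
$$
B_{g,\kappa}=\Big\{y\in\mathbb R^n:\ -p_{ig(i)}<y_i+\sum_jp_{ij}N_{ij}<0\ \text{ for all }i\Big\},\qquad
W_{g,\kappa}=-\sum_{i,j}\pi_ip_{ij}N_{ij}.
$$

**Lemma 3.** *For every regular $y\in H$, there is exactly one triple $(g,\kappa,b)$, with $g$ a unicycle, $\kappa\in\mathbb Z$ and $b\in\Delta\mathbb Z^n$, such that $y\in B_{g,\kappa}+b$.*

**Proof.** We construct a nonlinear eigenvalue problem, match its solutions with the boxes containing $y$, and prove that its solution is unique.

*Step 1: existence of an eigenvector.* For $\theta\in\mathbb R^n$, consider the step function
$$
t\longmapsto y_i+\sum_jp_{ij}\lceil\theta_j+\eta_{ij}-t\rceil . \tag{7}
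$$
It is right-continuous and nonincreasing, runs from $+\infty$ to $-\infty$, and never vanishes. Let $G_i(\theta)$ be the least $t$ at which it is negative.

The map $G$ preserves order and commutes with addition of constants, so it is nonexpansive in the maximum norm. Removing the ceilings in (7) shows that $\|G(\theta)-P\theta\|\le M:=\|y\|+2$.

For $0<\gamma<1$, let $\theta^\gamma$ be the fixed point of the contraction $\theta\mapsto G(\gamma\theta)$. From $\|\theta^\gamma-\gamma P\theta^\gamma\|\le M$ we obtain
$$
(1-\gamma)\|\theta^\gamma\|\le M,\qquad\|\Delta\theta^\gamma\|\le2M .
$$
By (3), $\psi^\gamma=\theta^\gamma-\theta_1^\gamma\mathbf 1$ is bounded. It satisfies $G(\gamma\psi^\gamma)=\psi^\gamma+(1-\gamma)\theta_1^\gamma\mathbf 1$. A subsequential limit as $\gamma\to1$ gives a solution of
$$
G(\theta)=\theta+\lambda\mathbf 1 .
$$
We call such a $\theta$ an eigenvector. The eigenvalue $\lambda$ is unique, because all iterates of $G$ are nonexpansive.

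*Step 2: eigenvectors and boxes.* Given an eigenvector $\theta$, call a pair $(i,j)$ with $p_{ij}>0$ *tight* if $\theta_j+\eta_{ij}-\theta_i-\lambda\in\mathbb Z$. Since (7) jumps at $t=\theta_i+\lambda$, we can choose a tight pair $(i,g(i))$ for each $i$.

Every cycle $C$ of $g$ satisfies $|C|\lambda-\sum_{i\in C}\eta_{ig(i)}\in\mathbb Z$. Two different cycles would contradict the rational independence of the $\eta_{ij}$. Thus $g$ is a unicycle. It follows that $\lambda$ has the form (6), and that $\theta$ agrees with the vector in (6) up to a constant and a vector $\nu\in\mathbb Z^n$.

In particular, $\lambda$ and all differences $\theta_j-\theta_i$ are rational combinations of $1$ and the numbers $\eta_{lg(l)}$. By independence, no other pair is tight. So the jump of (7) at $\theta_i+\lambda$ has size exactly $p_{ig(i)}$. Since this jump crosses zero for every $i$, we have $y\in B_{g,\kappa}+\Delta\nu$.

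Conversely, suppose that $y\in B_{g,\kappa}+\Delta\nu$, and let $\theta$ be the vector in (6) plus $\nu$. Then (7) is negative at $\theta_i+\lambda$ and positive to the left of that point. So $\theta$ is an eigenvector. Its tight pairs determine $g$, its eigenvalue then determines $\kappa$, and its class modulo constants determines $\Delta\nu$.

*Step 3: uniqueness modulo constants.* By Step 2, the eigenvectors lie in finitely many cosets of $\mathbb Z^n+\mathbb R\mathbf 1$. Hence the values of $\operatorname{osc}(\theta'-\theta)$ on pairs of eigenvectors lie in finitely many cosets of $\mathbb Z$.

If some value is positive, choose a pair with the least positive value $2c$. Add a constant so that $\min_i(\theta'_i-\theta_i)=0$. The set
$$
\{\psi:\ \max(\theta,\theta'-c\mathbf 1)\le\psi\le\min(\theta',\theta+c\mathbf 1)\}
$$
is a nonempty compact box. It is invariant under the order-preserving map $G-\lambda\mathbf 1$, which fixes all four bounding vectors. By Brouwer's theorem, it contains an eigenvector $\psi$.

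We have $0\le\psi_i-\theta_i\le c$. The value $0$ occurs where $\theta'_i=\theta_i$, and the value $c$ occurs where $\theta'_i=\theta_i+2c$. Thus $\operatorname{osc}(\psi-\theta)=c$, contradicting minimality. ∎

**Remark 1.** Existence of eigenvectors for such maps belongs to nonlinear Perron–Frobenius theory [14]. The idea of obtaining uniqueness from a generic perturbation appears in [15]. Lemma 3 is analogous to the decomposition of the Jacobian of a metric graph into cells indexed by spanning trees [16].

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. For a unicycle $g$, put $c_i=\pi_ip_{ig(i)}$. The sum $\sum_ic_iU_i$ has the continuous density
$$
f_g(t)=\frac1{(n-1)!\prod_ic_i}\sum_{A\subseteq\mathcal V}(-1)^{|A|}\Big(t-\sum_{i\in A}c_i\Big)_+^{n-1}.
$$
Let $\mathbb P$ denote probability when $z$ is uniform on $[0,1)^n$.

**Theorem 1.** *Suppose that A1 holds.*

1. *For regular $z=\xi(0)/(2h\beta)$, the drift depends only on $z$ modulo $\mathbb Z^n$. It equals $1-2\kappa/\ell$, where $\ell$ is the length of a cycle of $\mathcal G$ and $\kappa\in\{1,\dots,\ell-1\}$. For all $i$ and $k$,*
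$$
\min_j\xi_j(0)-2(K+1)h\beta\ \le\ \xi_i(k)-\beta\rho\,kh\ \le\ \max_j\xi_j(0)+2(K+1)h\beta . \tag{8}
$$
2. *The distribution of the drift is*
$$
\mathbb P(\rho=\varrho)=\frac1Z\sum_{g}\ \sum_{\substack{1\le\kappa<\ell_g\\ 1-2\kappa/\ell_g=\varrho}}w(g)\,f_g(W_{g,\kappa}), \tag{9}
$$
*where $g$ ranges over all unicycles.*
3. *If $\xi(0)$ has any fixed probability density on $\mathbb R^n$, the distribution of its drift converges to (9) as $h\to0$.*

**Proof.** For part 1, let $y\in B_{g,\kappa}+\Delta\nu$ as in Lemma 3. Put
$$
a=\kappa/\ell_g,\qquad \theta_i^0=-a\delta_i,\qquad t_{ij}=\theta_j^0-\theta_i^0-a .
$$
By (6), $|\lambda-a|<1/(4n^2)$ and $|\theta_i-\theta_i^0|\le2(n-1)/(4n^2)$. Thus the argument of the ceiling defining $N_{ij}$ differs from $t_{ij}$ by less than $1/n$. Since $t_{ij}\in\ell_g^{-1}\mathbb Z$ and $\ell_g\le n$, we get
$$
\lceil t_{ij}\rceil\le N_{ij}\le\lfloor t_{ij}\rfloor+1,\qquad N_{ig(i)}=t_{ig(i)} . \tag{10}
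$$

Let $\vartheta=\theta^0+\nu$. The definition of the box and (10) give $S^-(\vartheta,a)<0<S^+(\vartheta,a)$. Removing the ceilings and floors yields
$$
a-1<\big(\Delta(z-\vartheta)\big)_i<a\qquad\text{for all }i. \tag{11}
$$
Averaging (11) with the weights $\pi_i$ shows that $0<a<1$. Both parts of Lemma 2 therefore apply, and $\rho=1-2a$. Adding an integer vector to $z$ changes only the translation $\Delta\nu$, so it preserves $\rho$.

By (3) and (11), $\operatorname{osc}(z-\vartheta)\le K$. Lemma 2 now gives
$$
z_i(k)-\tfrac12\rho k=z_i+ak-u_i(k)\ \ge\ z_i-\vartheta_i+\min_j\vartheta_j-1\ \ge\ \min_jz_j-K-1 .
$$
The upper bound follows in the same way. Multiplying by $2h\beta$ proves (8).

For part 2, the map $\Delta$ induces a surjective homomorphism of tori $\mathbb R^n/\mathbb Z^n\to H/\Delta\mathbb Z^n$. It therefore sends the uniform distribution to the uniform distribution.

Normalize Lebesgue measure $\mu$ on $H$ so that Lebesgue measure on $\mathbb R^n=H\oplus\mathbb R\mathbf 1$ is $d\mu\,dt$, with $t=\pi^Ty$. The covolume of $\Delta\mathbb Z^n$ is the absolute determinant of $\Delta$ with its last column replaced by $\mathbf 1$. Expanding along that column gives $\sum_i\tau_i=Z$. By Lemma 3, the pair $(g,\kappa)$ occurs with probability $\mu(B_{g,\kappa}\cap H)/Z$.

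The box $B_{g,\kappa}$ has volume $w(g)$. For a uniform point $y$ in it, $\pi^Ty$ is distributed as $W_{g,\kappa}-\sum_ic_iU_i$. Hence $\mu(B_{g,\kappa}\cap H)=w(g)f_g(W_{g,\kappa})$, which proves (9).

For part 3, replace the density of $\xi(0)$ by its average on each cube of the grid $2h\beta\mathbb Z^n$. Under the new density, $z$ is exactly uniform modulo $\mathbb Z^n$. The $L^1$ distance between the two densities tends to zero with $h$, and the assertion follows from part 1. ∎

**Remark 2.** The possible speeds do not shrink with $h$, and each nonzero speed is at least $\beta/n$. By (8), a regular runaway trajectory leaves any given bounded set within a time that stays bounded as $h\to0$.

### 3.3. Necessary and Sufficient Conditions

**Theorem 2.** *Suppose that A1 holds.*

1. *If $\mathcal G$ is detail balanced, every trajectory of (2) satisfies $\xi(k+2)=\xi(k)$ for all large $k$.*
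2. *There is a constant $C_n$, depending only on $n$, such that*
$$
2n\,\Gamma^{n-1}\ \le\ \mathbb P\big(|\rho|\ge\tfrac13\big)\ \le\ \mathbb P(\rho\ne0)\ \le\ \frac{C_n}{Z\prod_i\pi_i}\,\Gamma^{n-1}. \tag{12}
$$
*In particular, if $\mathcal G$ is not detail balanced, then for every $h>0$ a set of initial states of positive measure runs away at speed at least $\beta/3$.*
3. *Almost every trajectory runs away if and only if $\mathcal G$ has no cycle of even length.*

**Proof.** For part 1, $\Delta$ is self-adjoint for the inner product $\langle v,v'\rangle=\sum_i\pi_iv_iv'_i$. Let $V(z)=\langle z,\Delta z\rangle$. By (4),
$$
V(z(k+1))-V(z(k))=-\tfrac12\langle s(k),\,y(k)+y(k+1)\rangle .
$$
The function $V$ is unchanged by adding constants. Summing over one eventual period of $y(k)$ gives
$$
\sum_k\sum_i\pi_i\big(|y_i(k+1)|+s_i(k)y_i(k+1)\big)=0 .
$$
Each term is nonnegative. Hence $s_i(k+1)\ne0$ implies $s_i(k)=-s_i(k+1)$. Going backward around the period shows that $s_i$ either vanishes identically or alternates. In both cases $z_i(k+2)=z_i(k)$.

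For the lower bound in part 2, assume $\Gamma>0$ and label the nodes so that $\pi_1p_{12}-\pi_2p_{21}=\Gamma$. Then $\Gamma\le\min(\pi_1,\pi_2)\le\frac12$. Take
$$
a=\tfrac13,\qquad\theta_1=0,\qquad\theta_2=\tfrac13,\qquad\theta_j=\tfrac23\quad(j\ge3).
$$
The integer $\lceil\theta_j-\theta_i-a\rceil$ equals $1$ if $i=1$ and $j\ge3$. It equals $-1$ if $i\ge3$ and $j=1$, and it is zero otherwise. Thus $S^-(\theta,a)=y-b$, where $b$ does not depend on $y$ and
$$
\pi^Tb=\sum_{j\ge3}(\pi_jp_{j1}-\pi_1p_{1j})=\Gamma .
$$
The last equality is the first coordinate of $\pi^T\Delta=0$.

Choose $z^*$ with $\Delta z^*=b-\Gamma\mathbf 1\in H$. If $\operatorname{osc}(z-z^*)<\Gamma$, then $\|\Delta(z-z^*)\|<\Gamma$, so $S^-(\theta,a)<0$. By Lemma 2, every regular such $z$ has $\rho\ge\frac13$.

The image of this set in $\mathbb R^n/\mathbb Z^n$ has measure $n\Gamma^{n-1}$. This is the probability that $n$ independent uniform points of $\mathbb R/\mathbb Z$ lie in an arc of length $\Gamma\le\frac12$. Since $\rho(-z)=-\rho(z)$, the lower bound follows.

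For the upper bound, consider a term of (9) with $a=\kappa/\ell_g<\frac12$. Using $t_{ij}$ from (10), define $e_{ij}=t_{ij}+a-\lceil t_{ij}\rceil$ for all $i\ne j$. Then $e_{ij}\le a$. Since $t_{ij}+t_{ji}=-2a$, the sum $e_{ij}+e_{ji}$ is an integer smaller than $1$, so it is nonpositive.

Also $\sum_{i,j}\pi_ip_{ij}(t_{ij}+a)=0$. Together with (10), these facts give
$$
W_{g,\kappa}\le\sum_{i,j}\pi_ip_{ij}e_{ij}\le a\sum_{i<j}|\pi_ip_{ij}-\pi_jp_{ji}|\le\frac{n^2\Gamma}4 .
$$
The density of $c_iU_i$ is supported in $[0,\infty)$ and bounded by $1/c_i$. By convolution,
$$
w(g)f_g(t)\le\frac{t_+^{n-1}}{(n-1)!\prod_i\pi_i}, \tag{13}
$$
with equality when $t\le\min_ic_i$. There are at most $n^{n+1}$ pairs $(g,\kappa)$ in (9). Summing over them and using the symmetry of $\rho$ proves the upper bound.

For part 3, if all cycles are odd, Theorem 1 gives $\rho\ne0$ at every regular state.

Conversely, suppose that there is an even cycle. By strong connectivity, it extends to a unicycle $g$. Choose $\theta_i\in\{0,\frac12\}$ with $\theta_{g(i)}\ne\theta_i$ for all $i$. At $z=\theta$,
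$$
S_i^\pm(\theta,\tfrac12)=\pm\tfrac12\sum_{j:\,\theta_j\ne\theta_i}p_{ij},
$$
and each sum is positive. The inequalities $S^-<0<S^+$ persist for $z$ near $\theta$. By Lemma 2, all regular states in this neighborhood have $\rho=0$. ∎

**Remark 3.** Give node $i$ the real number $\pi_i(1+y_i)$ of chips. For regular states, (4) is then parallel chip-firing with thresholds $\pi_i$. Part 1 of Theorem 2 is a weighted counterpart of the period-two theorem in [11], and our proof of it uses the classical energy method for symmetric threshold networks [17]. The new content of Theorem 2 is in parts 2 and 3. The condition in part 3 can be tested in polynomial time [18].

The *root component* of a digraph with a spanning tree consists of the nodes whose information reaches every node.

**Corollary 1.** *Suppose that $\mathcal G$ contains a spanning tree, and fix $h>0$. All trajectories of (2) are bounded if and only if the root component is a single node or is detail balanced. Almost all trajectories run away if and only if the root component has at least two nodes and no even cycle.*

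**Proof.** The root component is strongly connected and receives no information from outside, so it evolves autonomously. A single root node is stationary. Otherwise Theorem 2 applies to the component. By Lemma 1, all nodes share its drift. ∎

Thus a single one-way link inside the root component permits runaway, whatever positive weights are chosen. The next corollary gives the consequence for the manipulators.

**Corollary 2.** *Suppose that $\mathcal G$ contains a spanning tree and the leaderless estimators are sampled as in (2). Suppose that manipulator $i$ has a bounded workspace and a bounded Jacobian, and that its motion exists and is nonsingular for all time. Let $\rho_x,\rho_v$ be the drifts of the position and velocity estimates in one task coordinate. If*
$$
\alpha_i\beta_1\rho_x+\beta_2\rho_v\ne0, \tag{14}
$$
*then $\hat s_i$ is unbounded, whatever torque is applied. If the root component is not detail balanced, (14) holds on a set of initial estimates of positive measure.*

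**Proof.** By (1), $J_i\hat s_i=\dot x_i+\alpha_ix_i-\hat v_i-\alpha_i\hat x_i$. Since $x_i$ is bounded, the integral of the chosen coordinate over $[t,t+1]$ equals
$$
-(\alpha_i\beta_1\rho_x+\beta_2\rho_v)\,t+O(1).
$$
So $\hat s_i$ is unbounded under (14). For the last assertion, use Theorem 2 and symmetry to choose the two initial states with $\rho_x,\rho_v\ge\frac13$. ∎

A common remedy for sampling effects is to smooth the signum function. We therefore consider
$$
\xi(k+1)=\xi(k)-h\,\sigma(\Delta\xi(k)). \tag{15}
$$

**Theorem 3.** *Let $\sigma:\mathbb R\to\mathbb R$ be bounded, odd and nondecreasing. All trajectories of (15) are bounded on every weighted digraph satisfying A1 if and only if*
$$
h\,\sigma(t)\le t\qquad\text{for all }t>0. \tag{16}
$$
*For the boundary layer $\sigma(t)=\beta\max(-1,\min(t/\epsilon,1))$, condition (16) is $\epsilon\ge h\beta$. If $n$ is odd and $0<\epsilon<h\beta(1-1/n)$, a nonempty open set of states on the directed ring with $n$ nodes runs away at speed $\beta/n$.*

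**Proof.** Under (16), each $\xi_i(k+1)$ is a convex combination of $\xi_i(k)$ and $(P\xi(k))_i$. So the estimates stay in their initial range.

Conversely, put $F=h\sigma$ and suppose that $c=F(b_1)/b_1>1$ for some $b_1>0$. Choose a rational $q\in(1,c)$. Since $F$ is bounded, there is a least $j\ge1$ with $F(q^jb_1)\ne cq^jb_1$. Let $b_2=q^jb_1$. Monotonicity gives $F(b_2)\ge cb_2/q>b_2$. Hence
$$
p=\frac{b_1+b_2}{F(b_1)+F(b_2)}\in(0,1).
$$
On the two-point set $\{b_1,-b_2\}$ we have $F(t)=t/p+\gamma$ for a constant $\gamma$. This constant is nonzero because $F(b_1)/b_1\ne F(b_2)/b_2$.

Choose integers $0<\kappa<\ell$ with $\kappa b_1=(\ell-\kappa)b_2$. Form a digraph on the nodes $(i,\pm)$, $i\in\mathbb Z/\ell\mathbb Z$. Node $(i,\pm)$ receives from $(i+1,\pm)$ with weight $p$ and from $(i,\mp)$ with weight $1-p$. This digraph satisfies A1.

Give both nodes $(i,\pm)$ the same value $\xi_i$. Choose these values so that $p(\xi_i-\xi_{i+1})$ equals $b_1$ for $\kappa$ indices and $-b_2$ for the others. Then (15) gives $\xi_i(1)=\xi_{i+1}(0)-\gamma$. The new state has the same form, so $\xi_i(k)=\xi_{i+k}(0)-k\gamma$ is unbounded.

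For the last assertion, let node $i$ of the ring receive from node $i+1$. Fix signs $s_i=\pm1$ with $\sum_is_i=-1$, and consider the states with
$$
\xi_i-\xi_{i+1}=h\beta s_i+e_i,\qquad|e_i|<h\beta-\epsilon .
$$
This set is open. It is nonempty because $e_i=h\beta/n$ is allowed. All inputs are saturated on it, so one step preserves each $e_i$ and replaces $s_i$ by $s_{i+1}$. After $n$ steps, every estimate has increased by $h\beta$. ∎

## 4. Examples

The following calculations are exact.

**Example 1 (the gains of [1]).** Take $h=0.01$ and $\beta_1=4$ on the directed ring with three nodes, where node $i$ receives from node $i+1$. One position coordinate can evolve as follows.

| $k$ | $\xi_1$ | $\xi_2$ | $\xi_3$ |
|---|---|---|---|
| 0 | 0 | 0.02 | 0.05 |
| 1 | 0.04 | 0.06 | 0.01 |
| 2 | 0.08 | 0.02 | 0.05 |
| 3 | 0.04 | 0.06 | 0.09 |

The last row is the first row plus $0.04$. The estimates agree to within 6 cm forever, while moving at a mean speed of $4/3$ m/s.

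By Theorem 1, every regular state on this ring has $\rho=\pm\frac13$. With the gains $\alpha_i=3$ and $\beta_2=7$ of [1], the left side of (14) is $\pm4\pm\frac73\ne0$. So (14) holds for almost all initial estimates and every $h>0$, although the ring is strongly connected and balanced.

**Example 2 (directed rings).** The ring with $n$ nodes has one unicycle, with $w(g)=1$, $Z=n$ and $W_{g,\kappa}=\kappa/n$. By (9), the probability of $\rho=1-2\kappa/n$ is the density of $U_1+\dots+U_n$ at $\kappa$. This equals the probability that $\kappa-1<U_1+\dots+U_{n-1}<\kappa$. The classical formula for that probability [19] gives
$$
\mathbb P\Big(\rho=1-\frac{2\kappa}n\Big)=\frac{A(n-1,\kappa-1)}{(n-1)!},\qquad1\le\kappa\le n-1 .
$$
Here the Eulerian number $A(N,j)$ counts the permutations of $N$ letters with $j$ descents. For $n=4$, the drifts $\pm\frac12$ each have probability $\frac16$. For $n=5$, the drifts $\pm\frac15$ each have probability $\frac{11}{24}$, and $\pm\frac35$ each have probability $\frac1{24}$.

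**Example 3 (three nodes with arbitrary weights).** Let $n=3$ and assume A1. The only possible nonzero drifts are $\pm\frac13$, so the constant $\frac13$ in Theorem 2 cannot be increased. The quantity
$$
\pi_ip_{i,i+1}-\pi_{i+1}p_{i+1,i}=\frac{p_{12}p_{23}p_{31}-p_{13}p_{32}p_{21}}Z
$$
is independent of $i$. Label the nodes so that it equals $\Gamma$, and suppose that $\Gamma>0$.

For $g(i)=i+1$ and $\kappa=1$, (10) gives $N_{i+1,i}=-N_{i,i+1}$. Hence $W_{g,1}=\Gamma\le\min_ic_i$. The reverse cycle, if present, has $W=-\Gamma$ and contributes nothing. By (9), equality in (13), and symmetry,
$$
\mathbb P(\rho\ne0)=\frac{(p_{12}p_{23}p_{31}-p_{13}p_{32}p_{21})^2}{(1-p_{12}p_{21})(1-p_{13}p_{31})(1-p_{23}p_{32})}.
$$
By Theorem 2, this also holds when $\Gamma=0$. If each node weights its successor twice as heavily as its predecessor, the probability of runaway is $1/7$.

## 5. Conclusion

For the leaderless sliding-mode estimator with a common gain and synchronous periodic sampling, a spanning tree guarantees small disagreement but does not guarantee bounded estimates. Boundedness from every initial state is equivalent to detail balance of the root component. On strongly connected digraphs, formula (9) gives the full limiting distribution of the drift, and almost sure runaway is equivalent to the absence of even cycles. Faster sampling does not remove runaway. A boundary layer with $\epsilon=h\beta$ in the normalized disagreement removes it on all such digraphs, and no smaller one does. Unequal gains and asynchronous sampling are not covered here.

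## References

[1] M.-F. Ge, Z.-H. Guan, C. Yang, C.-Y. Chen, D.-F. Zheng, M. Chi, Task-space coordinated tracking of multiple heterogeneous manipulators via controller-estimator approaches, *J. Franklin Inst.* (2016), doi:10.1016/j.jfranklin.2016.06.025.

[2] Y. Cao, W. Ren, Z. Meng, Decentralized finite-time sliding mode estimators and their applications in decentralized finite-time formation tracking, *Systems Control Lett.* 59 (2010).

[3] J. Cortés, Finite-time convergent gradient flows with applications to network consensus, *Automatica* 42 (2006).

[4] J. Wei, A. R. F. Everts, M. K. Camlibel, A. J. van der Schaft, Consensus dynamics with arbitrary sign-preserving nonlinearities, *Automatica* 83 (2017).

[5] J. Wei, X. Yi, H. Sandberg, K. H. Johansson, Nonlinear consensus protocols with applications to quantized communication and actuation, *IEEE Trans. Control Netw. Syst.* 6 (2019).

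[6] C. De Persis, P. Frasca, Robust self-triggered coordination with ternary controllers, *IEEE Trans. Automat. Control* 58 (2013).

[7] Z. Galias, X. Yu, Euler's discretization of single input sliding-mode control systems, *IEEE Trans. Automat. Control* 52 (2007).

[8] J. Bitar, E. Goles, Parallel chip firing games on graphs, *Theoret. Comput. Sci.* 92 (1992).

[9] L. Levine, Parallel chip-firing on the complete graph: devil's staircase and Poincaré rotation number, *Ergodic Theory Dynam. Systems* 31 (2011); arXiv:0811.2800.

[10] D. Ji, M. Li, D. Wang, Non-stabilizing parallel chip-firing games, arXiv:2408.10508 (2024).

[11] D. Wang, N. Lannan, All parallel chip-firing games with $2|E|-|V|<|\sigma|<2|E|$ have period 2, arXiv:2608.04153 (2026).

[12] E. Prisner, Parallel chip firing on digraphs, *Complex Systems* 8 (1994).

[13] D. Ji, M. Li, D. Wang, Periods and atomic firing sequences of parallel chip-firing games on directed graphs, arXiv:2407.15889 (2024).

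[14] S. Gaubert, J. Gunawardena, The Perron–Frobenius theorem for homogeneous, monotone functions, *Trans. Amer. Math. Soc.* 356 (2004).

[15] M. Akian, S. Gaubert, A. Hochart, Generic uniqueness of the bias vector of finite zero-sum stochastic games with perfect information, *J. Math. Anal. Appl.* 457 (2018).

[16] Y. An, M. Baker, G. Kuperberg, F. Shokrieh, Canonical representatives for divisor classes on tropical curves and the matrix–tree theorem, *Forum Math. Sigma* 2 (2014).

[17] E. Goles, J. Olivos, Periodic behaviour of generalized threshold functions, *Discrete Math.* 30 (1980).

[18] N. Robertson, P. D. Seymour, R. Thomas, Permanents, Pfaffian orientations, and even directed circuits, *Ann. of Math.* 150 (1999).

[19] S. Tanny, A probabilistic interpretation of Eulerian numbers, *Duke Math. J.* 40 (1973).
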